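# Global optimality at high temperature for strictly feasible state-constrained control problems with nonlocal radiation

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 35J60, 35B25, 49K20.

*Key words and phrases.* Nonlocal radiation, state constraints, second-order sufficient conditions, global optimality, singular limit.

**Abstract.** We study the control- and state-constrained problem of Meyer and Yousept for conductive-radiative heat transfer in a crucible. Their theorem gives local optimality of a Karush-Kuhn-Tucker (KKT) point that is assumed to satisfy a second-order condition. We identify a high-temperature regime in which this assumption can be dropped and the conclusion becomes global.

Let $T$ be the lowest admissible cavity temperature. Suppose that the cavity wall is connected, that the ambient temperature, control bounds and target are $O(T)$, and that some admissible control satisfies the state constraints and the lower control bound with a margin proportional to $T$. If the Tikhonov parameter $\beta$ is bounded away from zero and $T$ exceeds a nonexplicit threshold, there is exactly one KKT point. The Hessian of the Lagrangian at this point is coercive on the whole control space, and quadratic growth holds on the whole feasible set.

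For arbitrarily small $\beta$, the same inequalities hold up to a defect involving one scalar, the cavity temperature. Here the squared norm of the target, the cost of the strictly feasible control and the cost of the KKT point must be $O(\beta T^2)$. An example shows that the defect cannot be removed.

## 1 Introduction

Silicon carbide crystals are grown by sublimation in a closed crucible at temperatures above 2000 K. Meyer and Yousept [17] analyzed the following model for steering the temperature gradient in the growth chamber. The crucible $\Omega$ consists of a gas-filled cavity $\Omega_g$ and a solid part $\Omega_s=\Omega\setminus\overline\Omega_g$, in which a heat source $u$ acts. Given a desired gradient $z$, one seeks to

$$\text{(P)}\qquad \text{minimize}\quad \frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\beta2\int_{\Omega_s}u^2\,dx .$$

With $\Gamma_r=\partial\Omega_g$ and $\Gamma_0=\partial\Omega$, the temperature $y>0$ solves

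$$\text{(SL)}\qquad\begin{cases}-\operatorname{div}(\kappa\nabla y)=u&\text{in }\Omega_s,\\ -\operatorname{div}(\kappa\nabla y)=0&\text{in }\Omega_g,\\ (\kappa\,\partial_{n_r}y)_g-(\kappa\,\partial_{n_r}y)_s=\sigma Gy^4&\text{on }\Gamma_r,\\ \kappa\,\partial_{n_0}y+\varepsilon\sigma y^4=\varepsilon\sigma y_0^4&\text{on }\Gamma_0.\end{cases}$$

The normal $n_r$ points into $\Omega_g$, the normal $n_0$ points out of $\Omega$, and $G$ is the nonlocal radiation operator. The constraints are

$$u_a\le u\le u_b\ \text{ in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ in }\overline\Omega_g,\qquad y\le y_{\max}\ \text{ in }\overline\Omega_s. \tag{1.1}$$

The state equation was analyzed by Tiihonen [20] and by Laitinen and Tiihonen [14]. Optimality conditions without state constraints are given in [15, 16]. The main theorem of [17], Theorem 6.1 there, follows the method of Casas, de los Reyes and Tröltzsch [5]. It assumes a spectral condition on the linearized equation and positivity of the Hessian of the Lagrangian on a critical cone (SSC). It concludes quadratic growth in some $L^2$-neighborhood. Druet et al. [8] later proved unique solvability of the linearized radiation problem without a spectral condition.

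Two limitations remain: (SSC) is a hypothesis on the unknown solution, and the conclusion is local. Refinements of second-order theory such as [6, 9] are also local, and semilinear control problems can have several minimizers [19]. The closest global results are those of Ahmad Ali, Deckelnick and Hinze [1, 2] for monotone local nonlinearities. They show that a KKT point is a global solution if a norm of its adjoint state lies below an explicit bound. The bound in [1] tends to zero when the nonlinearity is multiplied by a large factor.

High temperature produces exactly such a factor. Dividing temperatures and sources by $T=\min y_a$ replaces $\sigma$ by $\sigma T^3$. We prove the following for large $\sigma T^3$, under the size and strict feasibility conditions of Assumption 5.1, which involve neither the optimum nor its adjoint state.

- If $\beta$ is bounded away from zero, (P) has exactly one KKT point. It satisfies (SSC), and quadratic growth holds for all feasible controls with a constant arbitrarily close to $\beta/2$ (Theorem 6.2).
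- For any $\beta>0$, KKT points of cost $O(\beta T^2)$ satisfy the same inequalities up to one scalar defect (Theorem 6.1). At such points, (SSC) is automatic if a cavity multiplier is nonzero, and local optimality is equivalent to local minimality of a function of one real variable (Corollary 6.1).
- The defect is necessary. For a spherical crucible with $z=0$, global sufficiency of the KKT conditions holds when $\beta$ is a large multiple of $(\sigma T^3)^{-2}$ and can fail when it is a small multiple (Theorem 7.1).

The threshold for $\sigma T^3$ comes from compactness arguments and is not explicit. Below it we obtain only the local Theorem 3.1.

As in [1], we start from an exact expansion of the objective and bound its remainder with the help of the energy of a difference of states. The new ingredients are estimates that are uniform in the strength of the radiation. They show that increments of the state approach the solution of a linear problem with an isothermal cavity. They must hold in the maximum norm, because the multipliers are measures. Other singular limits of conductive-radiative state equations are studied in [3, 13].

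Sections 2 and 3 adapt known arguments to Lipschitz cavities and measurable conductivities. Section 4 contains the uniform estimates and Section 5 the bound for the remainder. The main theorems follow in Section 6 and the example in Section 7.

### 1.1 General assumptions and notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $g$ for $L^2(\Omega_g)$. The inner product of $L^2(\Gamma)$, where $\Gamma=\Gamma_r\cup\Gamma_0$, is $\langle\cdot,\cdot\rangle$. Controls, and functions given on a part of $\Gamma$, are extended by zero. We set

$$a(w,\varphi)=\int_\Omega\kappa\nabla w\cdot\nabla\varphi\,dx,\qquad Y=H^1(\Omega)\cap C(\overline\Omega),$$

$$|w|_g=\max_{\overline\Omega_g}|w|,\qquad d(w)=\min_{\overline\Omega_g}|w|,\qquad [w]=\operatorname*{osc}_{\overline\Omega_g}w+\|\nabla w\|_g .$$

"Harmonic" refers to $\operatorname{div}(\kappa\nabla\,\cdot)$. The set $\mathcal U$ consists of all $u\in L^2(\Omega_s)$ with $u_a\le u\le u_b$. A control is feasible if all of (1.1) holds. The letter $c$ denotes a generic positive constant.

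**Assumption 1.1** The following conditions hold throughout.

- $(\mathcal A_1)$ $\Omega$ and $\Omega_g$ are bounded connected Lipschitz domains in $\mathbb R^N$, $N\in\{2,3\}$, with $\overline\Omega_g\subset\Omega$. The wall $\Gamma_r$ is connected.
- $(\mathcal A_2)$ The functions $\kappa\in L^\infty(\Omega)$, $\varepsilon\in L^\infty(\Gamma)$ and $y_0\in L^\infty(\Gamma_0)$ satisfy $\kappa\ge\kappa_{\min}>0$, $0<\varepsilon_{\min}\le\varepsilon\le1$ and $y_0\ge\theta>0$. Moreover, $\sigma,\beta>0$ and $z\in L^2(\Omega_g)^N$.
- $(\mathcal A_3)$ The state bounds are continuous with $y_a>0$. The control bounds lie in $L^2(\Omega_s)$ with $0\le u_a\le u_b$.

**Definition 1.1** Let $K$ be the integral operator on $\Gamma_r$ with kernel

$$\omega(x,x')=\Xi(x,x')\,\frac{[n_r(x)\cdot(x'-x)]\,[n_r(x')\cdot(x-x')]}{c_N|x-x'|^{N+1}},\qquad c_2=2,\quad c_3=\pi .$$

Here $\Xi=1$ if the open segment between $x$ and $x'$ lies in $\Omega_g$, and $\Xi=0$ otherwise. Then $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$. We put $Qw=Gw$ on $\Gamma_r$ and $Qw=\varepsilon w$ on $\Gamma_0$.

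### 1.2 Known results on elliptic equations

Let $O$ be relatively open in $\overline\Omega$. An $H^1$-function $w$ is a *subsolution in $O$ with source* $g\in L^2(\Omega)$ if $a(w,\varphi)\le(g,\varphi)$ for all $0\le\varphi\in H^1(\Omega)$ with compact support in $O$. Besides the weak and strong maximum principles, we use the following facts.

**(E1)** For $g\in L^2(\Omega)$ and $j\in L^\infty(\Gamma)$, let $w=\mathcal B(g,j)$ solve

$$a(w,\varphi)+\int_{\Gamma_0}w\varphi\,ds=(g,\varphi)+\langle j,\varphi\rangle\qquad\forall\varphi\in H^1(\Omega).$$

Then $\|w\|_{C^{0,\alpha}(\overline\Omega)}\le c(\|g\|+\|j\|_\infty)$ for some $\alpha>0$, and hence $\mathcal B$ is compact into $Y$. This is [18, Theorem 3.14], which applies because the integral over $\Gamma_r$ is a bounded functional on $W^{1,4/3}(\Omega)$.

**(E2)** If $\|(w-k)^+\|_{H^1(\Omega)}^2\le c\,(|g|,(w-k)^+)$ for all $k\ge k_0$, then $w\le k_0+c'\|g\|$. This is Stampacchia's truncation argument [12, Chapter II, Appendix B].

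**(E3)** For $x\in\overline\Omega$ and small $\varrho$, a nonnegative subsolution in $B_{2\varrho}(x)\cap\overline\Omega$ satisfies

$$\operatorname*{ess\,sup}_{B_\varrho(x)\cap\Omega}w\le c\big(\varrho^{-N}\|w\|_{L^1(B_{2\varrho}(x)\cap\Omega)}+\varrho^{2-N/2}\|g\|\big).$$

See [11, Theorem 4.1]. At $\Gamma_0$ one first reflects as in [18, Section 3.1].

**(E4)** Solutions of the Dirichlet problem in $\Omega_s$ with an $L^2$-source and constant values on $\Gamma_r$ and $\Gamma_0$ are bounded in $C^{0,\alpha}(\overline\Omega_s)$ by their data. A bounded nonnegative subsolution near $\Sigma\in\{\Gamma_r,\Gamma_0\}$ with zero trace on $\Sigma$ is $O(\operatorname{dist}(\cdot,\Sigma)^\alpha)$. See [10, Theorems 8.27 and 8.29]. For the second statement, compare on each side of $\Sigma$ with the solution having the same boundary values.

**(E5)** Let $a(\eta,\varphi)+\langle j,\varphi\rangle=(g,\varphi)$ for all $\varphi$ supported in $O$, where $j\in L^2(\Gamma)$. If $j\ge0$ on $\Gamma\cap O\cap\{\eta>k\}$, then $(\eta-k)^+$ is a subsolution in $O$ with source $|g|$. To see this, test with $\varphi\min\{(\eta-k)^+/t,1\}$ and let $t\downarrow0$.

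## 2 The radiation operator and the state equation

For piecewise smooth walls, the basic properties of $K$ and $G$ go back to [14, 20]. Part (ii) below is a condition of Doeblin type, in the spirit of the results on random billiards in [7].

**Lemma 2.1** *We have $G=\varepsilon(I-P)$ with an operator $P$ that has the following properties.*

*(i) $P$ is positive and bounded on every $L^q(\Gamma_r)$, and $P1=1$. The operator $\varepsilon P$ has a symmetric kernel $\tilde\omega\ge\varepsilon_{\min}^2\omega$. Consequently,*

$$\langle Gw,\varphi\rangle=\frac12\iint(w(x)-w(x'))(\varphi(x)-\varphi(x'))\,\tilde\omega(x,x')\,ds\,ds'. \tag{2.1}$$

*(ii) There is $\gamma_0<1$ with $\|Pw\|_\infty\le\gamma_0\|w\|_\infty+c\|w\|_{L^1(\Gamma_r)}$.*

*(iii) If $w\in L^2(\Gamma_r)$ and $\langle Gw,w\rangle=0$, then $w$ is constant.*

*Proof.* (i) Let $\Gamma_r$ be differentiable at $x$. The radial projection $x'\mapsto\vartheta=(x'-x)/|x'-x|$ is injective on the points visible from $x$. Its image contains every direction with $n_r(x)\cdot\vartheta>0$. By the area formula, it transforms $\omega(x,x')\,ds'$ into the probability measure $c_N^{-1}(n_r(x)\cdot\vartheta)^+d\vartheta$. Thus $K1=1$, and $K$ is a contraction on every $L^q$ by symmetry. The assertions follow with

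$$P=K(I-(1-\varepsilon)K)^{-1}\varepsilon=\sum_{n\ge0}K((1-\varepsilon)K)^n\varepsilon,$$

since $(I-(1-\varepsilon)K)1=\varepsilon$.

(ii) For each $x_0\in\Gamma_r$, the Lipschitz property provides an open cap $E$ of directions such that

$$x+t\vartheta\in\Omega_g\quad\text{for }x\in\Gamma_r\cap B_\varrho(x_0),\ \vartheta\in E,\ 0<t\le\varrho. \tag{2.2}$$

The radius $\varrho$ and the aperture of $E$ can be chosen independently of $x_0$. Wherever $n_r(x)$ exists, $n_r(x)\cdot\vartheta>0$ on $E$. Let $K_\varrho$ have the bounded kernel $\omega\mathbf 1_{\{|x-x'|\ge\varrho\}}$. Rays with direction in $E$ travel at least the distance $\varrho$, so $K_\varrho1\ge c_0>0$. The operator $P-\varepsilon_{\min}K_\varrho$ is positive, and its norm on $L^\infty$ is therefore at most $1-\varepsilon_{\min}c_0$.

(iii) By (2.1), there is a null set outside of which every $x'$ is a point of differentiability and satisfies $w(x)=w(x')$ for almost all $x$ with $\omega(x,x')>0$. Fix $x_0$ and $E$ as in (2.2). By the area formula, the radial projection about $x_0$ maps both this null set and the set of points of tangential incidence to null sets. Hence some ray from $x_0$ with direction in $E$ first meets $\Gamma_r$ transversally at a nonexceptional point $x'$.

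For $x\in\Gamma_r$ near $x_0$, the open segment from $x$ to $x'$ lies in $\Omega_g$. This follows from (2.2) near $x$, from transversality near $x'$, and from compactness in between. Thus $\omega(x,x')>0$ for almost all such $x$. So $w$ is locally constant, and $\Gamma_r$ is connected. □

For $m\in L^\infty(\Gamma)$ with a positive lower bound, define

$$A_m\eta=a(\eta,\cdot)+\sigma\langle Q(m\eta),\cdot\rangle\in H^1(\Omega)^*.$$

Functions on $\Omega$ and on $\Gamma$ are identified with the functionals they induce. The next proof is a version of the comparison arguments in [8, 14].

**Lemma 2.2** *The operator $A_m:H^1(\Omega)\to H^1(\Omega)^*$ is an isomorphism. Its inverse is compact from $L^2(\Omega)\times L^\infty(\Gamma)$ into $Y$.*

*Proof.* Let $A_m\eta=0$ and $\varphi_t=\min\{\eta^+/t,1\}$. Since $P$ is positive and $\int_{\Gamma_r}\varepsilon Pw=\int_{\Gamma_r}\varepsilon w$,

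$$\langle G(m\eta),\varphi_t\rangle\ge-\int_{\Gamma_r}\varepsilon m\eta^+(1-\varphi_t)\,ds\ge-ct\,|\Gamma_r\cap\{0<\eta<t\}| .$$

Testing with $\varphi_t$ and dividing by $t$ gives

$$a(\varphi_t,\varphi_t)+\int_{\Gamma_0}\varphi_t^2\,ds\le c\,|\Gamma_r\cap\{0<\eta<t\}|\to0\qquad(t\downarrow0).$$

As $\varphi_t\to\mathbf 1_{\{\eta>0\}}$, we get $\eta\le0$. The same argument applies to $-\eta$, so $A_m$ is injective. It is a compact perturbation of a coercive operator, which proves the first claim. The equation $A_m\eta=g+j$ can be written as

$$\eta-\mathcal B(0,\eta\mathbf 1_{\Gamma_0}-\sigma Q(m\eta))=\mathcal B(g,j).$$

The second claim now follows from (E1) and the Fredholm alternative in $Y$. □

**Theorem 2.1** *For each $0\le u\in L^2(\Omega_s)$ there is a unique positive $y=S(u)\in Y$ with*

$$a(y,\varphi)+\sigma\langle Qy^4,\varphi\rangle=(u,\varphi)+\sigma\langle\varepsilon y_0^4,\varphi\rangle\qquad\forall\varphi\in H^1(\Omega). \tag{2.3}$$

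*It satisfies*

$$\theta\le y\le\max\{1,\|y_0\|_\infty\}+c\|u\|, \tag{2.4}$$

*where $c$ is independent of $u$, $y_0$ and $\sigma\ge1$. The map $S$ takes weakly convergent sequences to convergent sequences in $Y$. It has a smooth extension to an $L^2$-neighborhood of each $u\ge0$.*

*Proof.* Consider, for $0<t\le1$, the fixed point equation

$$y=t\,\mathcal B\big(u,(y+\sigma\varepsilon y_0^4)\mathbf 1_{\Gamma_0}-\sigma Q(|y|^3y)\big).$$

Test it with $(y-k)^+$, where $k\ge\max\{1,\|y_0\|_\infty\}$. The term on $\Gamma_r$ is nonnegative by (2.1). On $\Gamma_0\cap\{y>k\}$ we have

$$(1-t)y+t\sigma\varepsilon(y^4-y_0^4)\ge\min\{1,\sigma\varepsilon_{\min}\}(y-k).$$

So (E2) gives the upper bound in (2.4). Testing with the negative part gives $y\ge0$. By (E1) and Schaefer's theorem, a solution exists for $t=1$. Testing with $(\theta-y)^+$ gives the lower bound.

Two positive solutions $y,\bar y$ with controls $u,\bar u$ satisfy

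$$A_m(y-\bar y)=u-\bar u,\qquad m=(y+\bar y)(y^2+\bar y^2). \tag{2.5}$$

Uniqueness thus follows from Lemma 2.2, and smoothness from the implicit function theorem. The convergence statement follows from (2.4), the compactness of $\mathcal B$ and uniqueness. □

We denote the reduced objective by $f(u)=\frac12\|\nabla S(u)-z\|_g^2+\frac\beta2\|u\|^2$. By Theorem 2.1, (P) has a global solution whenever a feasible control exists.

## 3 Local optimality conditions for (P)

For a feasible $\bar u$ we write $\bar y=S(\bar u)$, $A=A_{4\bar y^3}$ and $y_h=S'(\bar u)h=A^{-1}h$.

**Definition 3.1** Let $\mu_a,\mu_b$ on $\overline\Omega_g$ and $\mu_s$ on $\overline\Omega_s$ be finite nonnegative Borel measures, concentrated on $\{\bar y=y_a\}$, $\{\bar y=y_b\}$ and $\{\bar y=y_{\max}\}$, respectively. Put $\mu=\mu_s+\mu_b-\mu_a$, and let $\|\mu\|$ be the sum of the three masses. Define $\ell\in Y^*$ and the adjoint state $p\in L^2(\Omega)$ by

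$$\ell(w)=(\nabla\bar y-z,\nabla w)_g+\int w\,d\mu,\qquad (p,g)=\ell(A^{-1}g)\quad\forall g\in L^2(\Omega).$$

We call $\bar u$ a *KKT point* if the measures can be chosen so that

$$(p+\beta\bar u,u-\bar u)\ge0\qquad\forall u\in\mathcal U. \tag{3.1}$$

This is the optimality system of [17], with the adjoint equation understood by transposition. The *linearized Slater condition* requires that $\bar y+y_{u-\bar u}$ satisfy the state constraints strictly for some $u\in\mathcal U$. By the multiplier rule in [4], a local solution that satisfies this condition is a KKT point.

The Hessian of the Lagrangian is

$$\mathcal L''h^2=\|\nabla y_h\|_g^2+\beta\|h\|^2-12\sigma\,\ell\big(A^{-1}Q(\bar y^2y_h^2)\big). \tag{3.2}$$

**Definition 3.2** The critical cone $\mathcal C_{\bar u}$ consists of all $h\in L^2(\Omega_s)$ with the following properties.

- $h\ge0$ where $\bar u=u_a$, $h\le0$ where $\bar u=u_b$, and $h=0$ where $p+\beta\bar u\ne0$.
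- $y_h\ge0$ where the lower state bound is active, and $y_h\le0$ where an upper state bound is active.
- $y_h$ has integral zero with respect to each of $\mu_a,\mu_b,\mu_s$.

Condition (SSC) of [17] requires $\mathcal L''h^2>0$ for all $h\in\mathcal C_{\bar u}\setminus\{0\}$.

**Lemma 3.1** *Let $\bar u$ be a KKT point and $u$ be feasible. Put $y=S(u)$, $v=u-\bar u$, $\delta=y-\bar y$ and*

$$R=\delta^2(y^2+2y\bar y+3\bar y^2),\qquad\zeta=\sigma A^{-1}QR. \tag{3.3}$$

*Then*

$$f(u)-f(\bar u)=\tfrac12\|\nabla\delta\|_g^2+\tfrac\beta2\|v\|^2+(p+\beta\bar u,v)+s(u)-\ell(\zeta), \tag{3.4}$$

*where*

$$s(u)=\int(y-y_a)\,d\mu_a+\int(y_b-y)\,d\mu_b+\int(y_{\max}-y)\,d\mu_s\ge0 .$$

*Proof.* Since $R=y^4-\bar y^4-4\bar y^3\delta$, we have $\delta=y_v-\zeta$. Complementarity gives $s(u)=-\int\delta\,d\mu$. Hence

$$(\nabla\bar y-z,\nabla\delta)_g=\ell(\delta)+s(u)=(p,v)-\ell(\zeta)+s(u).$$

Insert this into the expansion of the two squares in $f$. □

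The argument of [5, 17] now gives the local theorem in the present setting, for every $\sigma$ and without a spectral condition.

**Theorem 3.1** *If a KKT point $\bar u$ satisfies (SSC), then $f(u)\ge f(\bar u)+c\|u-\bar u\|^2$ for all feasible $u$ in an $L^2$-neighborhood of $\bar u$.*

*Proof.* Otherwise there are feasible $u_k=\bar u+t_kh_k$ with $\|h_k\|=1$, $t_k\downarrow0$, $h_k\rightharpoonup h$ and $f(u_k)<f(\bar u)+t_k^2/k$. By Lemma 2.2 and Theorem 2.1,

$$\delta_k/t_k\to y_h,\qquad \zeta_k/t_k^2\to6\sigma A^{-1}Q(\bar y^2y_h^2)\qquad\text{in }Y.$$

The sign conditions of Definition 3.2 pass to the limit. By (3.4), the nonnegative terms $(p+\beta\bar u,t_kh_k)$ and $s(u_k)$ are $O(t_k^2)$, so $h\in\mathcal C_{\bar u}$. Dividing (3.4) by $t_k^2$ yields $\mathcal L''h^2+\beta(1-\|h\|^2)\le0$. This is impossible both for $h=0$ and for $h\ne0$. □

## 4 Estimates uniform in the strength of the radiation

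Fix $M\ge1$. In this section $\sigma\ge1$ and $y_0\le M$. A *state* is a function $S(u)$ with $u\ge0$ and $\|u\|\le M$. We call it *hot* if it is at least $1$ on $\overline\Omega_g$.

From now on, constants $c$ depend only on $\Omega,\Omega_g,\kappa,\varepsilon$ and $M$. The symbol $o(1)$ denotes a quantity bounded by a function of $\sigma$ that depends only on these data and tends to zero as $\sigma\to\infty$. In particular, nothing depends on $\theta$ or $\beta$. To prove such a bound, it suffices to take arbitrary sequences of data with $\sigma_n\to\infty$ and argue along subsequences. We fix a smooth open set $D$ with $\overline\Omega_g\subset D\Subset\Omega$.

The first two lemmas turn convergence of traces in $L^2$ into uniform convergence.

**Lemma 4.1** *Let $\Sigma\in\{\Gamma_r,\Gamma_0\}$. Let $w_n\ge0$ be continuous subsolutions in a fixed neighborhood of $\Sigma$, bounded there in $H^1\cap L^\infty$, with sources bounded in $L^2$. If $w_n\to0$ in $L^2(\Sigma)$, then $w_n\to0$ uniformly on $\Sigma$.*

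*Proof.* Near $\Sigma$, a subsequence converges weakly in $H^1$ and strongly in $L^1$ to a bounded nonnegative subsolution with zero trace on $\Sigma$. Apply (E3) to $w_n$ and (E4) to the limit. This gives

$$\limsup_n\max_\Sigma w_n\le C(\varrho^\alpha+\varrho^{2-N/2})$$

for all small $\varrho$, with $C$ independent of $\varrho$. □

**Lemma 4.2** *Let $b(t)=t$ or $b(t)=|t|^3t$. Let $\eta_n\in Y$ be bounded in $H^1(D)\cap L^\infty(D)$, let $g_n$ be bounded in $L^2(\Omega)$, and suppose that*

$$a(\eta_n,\varphi)+\lambda_n\langle G\xi_n,\varphi\rangle=(g_n,\varphi)\qquad\forall\varphi\in H_0^1(D)$$

*with arbitrary $\lambda_n>0$. Assume that $\xi_n-b(\eta_n)\to0$ in $L^\infty(\Gamma_r)$ and that $\eta_n\to\tau$ in $L^2(\Gamma_r)$ for a constant $\tau$. Then $\eta_n\to\tau$ uniformly on $\Gamma_r$.*

*Proof.* Let $L=\limsup\|b(\eta_n)-b(\tau)\|_{L^\infty(\Gamma_r)}$. By Lemma 2.1(ii),

$$\limsup\|P\xi_n-b(\tau)\|_\infty\le\gamma_0L .$$

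Take $L'>\gamma_0L$ and define $k>\tau$ by $b(k)=b(\tau)+L'$. For large $n$ we have $G\xi_n=\varepsilon(\xi_n-P\xi_n)\ge0$ on $\Gamma_r\cap\{\eta_n>k\}$. By (E5), $(\eta_n-k)^+$ is a subsolution in $D$ with source $|g_n|$, whatever the size of $\lambda_n$.

Its trace tends to zero in $L^2(\Gamma_r)$, and hence uniformly by Lemma 4.1. Thus $\limsup\max_{\Gamma_r}b(\eta_n)\le b(\tau)+L'$. The same argument applies to $-\eta_n$. We obtain $L\le\gamma_0L$, so $L=0$. □

Let $e\in H_0^1(\Omega)$ equal $1$ in $\Omega_g$ and be harmonic in $\Omega_s$. It is continuous, and positive in $\Omega$.

**Lemma 4.3** *Every state satisfies $0<y\le c$ and $[y]=o(1)$. Every hot state satisfies $y\ge e$ and, for each fixed $L>0$,*

$$|\{x\in\Gamma_0:\ \sigma y(x)^3\le L\}|=o(1). \tag{4.1}$$

*Proof.* The pointwise bounds are (2.4). Test (2.3) with $\chi^2y$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ on $D$. This bounds $y$ in $H^1_{\rm loc}(\Omega)$ and gives $\sigma\langle Gy^4,y\rangle\le c$. By (2.1), $\langle Gy^4,y^4\rangle\le c/\sigma$.

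Let $\sigma_n\to\infty$ and $y_n\rightharpoonup y_*$ in $H^1_{\rm loc}(\Omega)$. By Lemma 2.1(iii), $y_*$ is constant on $\Gamma_r$. Being harmonic in $\Omega_g$, it is constant there too. Lemma 4.2 and the maximum principle give uniform convergence on $\overline\Omega_g$.

Next, test with $\chi^2(y_n-y_*)$. The radiation term equals $\sigma_n\langle Gy_n^4,y_n\rangle\ge0$, so

$$\limsup\int_\Omega\kappa\chi^2\nabla y_n\cdot\nabla(y_n-y_*)\,dx\le0 .$$

Hence $\nabla y_n\to0$ in $L^2(\Omega_g)$, and $[y]=o(1)$ follows.

For a hot state, $y\ge e$ by the maximum principle in $\Omega_s$. Put $t=2(L/\sigma)^{1/3}$ and $\psi=(1-y/t)^+$. For large $\sigma$, $\psi$ vanishes on $\overline\Omega_g$. Testing with $\psi$ gives

$$t\,a(\psi,\psi)\le\sigma\int_{\Gamma_0}\varepsilon y^4\psi\,ds\le 8Lt\,|\Gamma_0| .$$

Thus $\psi$ is bounded in $H^1(\Omega)$. Since $0\le\psi\le\mathbf 1_{\{e<t\}}$, it tends to zero in $L^2(\Omega)$, and therefore in $L^2(\Gamma_0)$. Finally, $\psi\ge1/2$ on the set in (4.1). □

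**Definition 4.1** Let $V_\infty=\{\varphi\in H_0^1(\Omega):\varphi\text{ is constant in }\Omega_g\}$. For $v\in L^2(\Omega_s)$, define $S_\infty v\in V_\infty$ by

$$a(S_\infty v,\varphi)=(v,\varphi)\qquad\forall\varphi\in V_\infty .$$

The function $S_\infty v$ is the sum of $\frac{(v,e)}{a(e,e)}\,e$ and the solution of the homogeneous Dirichlet problem in $\Omega_s$ with source $v$. By (E4), $S_\infty$ is bounded into $C^{0,\alpha}(\overline\Omega)$ and compact into $Y$.

**Theorem 4.1** *Let $y,\bar y$ be hot states, possibly equal, and let $m=(y+\bar y)(y^2+\bar y^2)$. For sufficiently large $\sigma$, the following estimates hold.*

*(i) If $v\in L^2(\Omega_s)$ and $\eta=A_m^{-1}v$, then*

$$\|\eta-S_\infty v\|_Y^2+\sigma\int_{\Gamma_0}\varepsilon m\eta^2\,ds\le o(1)\|v\|^2 .$$

*In particular, $\|\eta\|_Y\le c\|v\|$ and $[\eta]\le o(1)\|v\|$.*

*(ii) If $F\in H^1(\Omega_g)\cap C(\overline\Omega_g)$ and $\eta=\sigma A_m^{-1}GF$, then*

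$$\|\eta\|_Y\le c[F],\qquad\|\nabla\eta\|\le c\big(\|\nabla F\|_g+\|\nabla m\|_g[F]\big).$$

*Proof. Step 1: an energy identity.* Let $w\in H^1(\Omega_g)\cap C(\overline\Omega_g)$ have mean value $w_*$. Extend it to a function $\mathcal Ew\in H^1(\Omega)$ that is harmonic in $\Omega_s$ and equals $w_*$ on $\Gamma_0$. Then

$$\|\mathcal Ew-w_*\|_\infty\le\operatorname*{osc}_{\overline\Omega_g}w,\qquad\|\nabla\mathcal Ew\|\le c\|\nabla w\|_g .$$

Consider the equation $A_m\eta=v+\sigma GF$. Since $G1=0$, we may assume $F_*=0$. Set $\tilde m=\mathcal Em/m_*$ and $\tilde F=\mathcal EF/m_*$. By Lemma 4.3, $4\le m_*\le c$ and $[m]=o(1)$. Hence $\tilde m\to1$ in $H^1\cap L^\infty$.

The function $\xi=\tilde m\eta-\tilde F$ equals $(m\eta-F)/m_*$ on $\Gamma_r$ and $\eta$ on $\Gamma_0$. Testing with it gives

$$\int_\Omega\kappa\tilde m|\nabla\eta|^2+\sigma m_*\langle G\xi,\xi\rangle+\sigma\int_{\Gamma_0}\varepsilon m\eta^2=(v,\xi)-\int_\Omega\kappa\eta\nabla\eta\cdot\nabla\tilde m+a(\eta,\tilde F). \tag{4.2}$$

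All terms on the left are nonnegative. Since $m\ge\bar y^3$, we also have, for every $L>0$,

$$\int_{\Gamma_0}\eta^2\le\frac{\sigma}{\varepsilon_{\min}L}\int_{\Gamma_0}\varepsilon m\eta^2+\|\eta\|_\infty^2\,|\Gamma_0\cap\{\sigma\bar y^3\le L\}|. \tag{4.3}$$

*Step 2: a uniform bound.* We claim that, for large $\sigma$,

$$\|\eta\|_Y\le c(\|v\|+[F]). \tag{4.4}$$

Otherwise there are sequences with $\sigma_n\to\infty$, $\|\eta_n\|_Y=1$ and $\|v_n\|+[F_n]\to0$. The right side of (4.2) then tends to zero. With (4.1) and (4.3), this gives $\eta_n\to0$ in $H^1(\Omega)$. Since $\xi_n-\eta_n\to0$ uniformly, Lemma 4.2 shows that $\eta_n\to0$ uniformly on $\Gamma_r$.

For $k\ge\max_{\Gamma_r}|\eta_n|$, the test functions $(\pm\eta_n-k)^+$ vanish on $\Gamma_r$, and the term on $\Gamma_0$ has the favorable sign. So (E2) yields

$$\|\eta_n\|_\infty\le\max_{\Gamma_r}|\eta_n|+c\|v_n\|\to0 .$$

This contradiction proves (4.4). For $v=0$, identity (4.2) also gives $\|\nabla\eta\|\le c(\|\eta\|_\infty\|\nabla m\|_g+\|\nabla F\|_g)$. This proves (ii).

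*Step 3: the limit.* Let $F=0$, $\sigma_n\to\infty$, $\|v_n\|=1$ and $v_n\rightharpoonup v$. By (4.4), we may assume $\eta_n\rightharpoonup\eta$ in $H^1(\Omega)$. The right side of (4.2) converges to $(v,\eta)$. By Lemma 2.1(iii), $\eta$ is constant on $\Gamma_r$, and hence in $\Omega_g$. By (4.1) and (4.3), it vanishes on $\Gamma_0$.

Test functions in $V_\infty$ annihilate both radiation terms. Therefore $\eta=S_\infty v$ and $(v,\eta)=a(\eta,\eta)$. Weak lower semicontinuity in (4.2) now shows that $\eta_n\to\eta$ strongly in $H^1(\Omega)$ and that both boundary terms tend to zero.

Lemma 4.2 gives uniform convergence on $\Gamma_r$. Near $\Gamma_0$, the functions $(\pm\eta_n)^+$ are subsolutions by (E5), so Lemma 4.1 gives uniform convergence on $\Gamma_0$. Moreover, $S_\infty v_n\to\eta$ in $Y$. The difference $\eta_n-S_\infty v_n$ is harmonic in $\Omega_s$ and in $\Omega_g$, so it tends to zero uniformly on $\overline\Omega$. This proves (i). □

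## 5 The remainder and the adjoint state

Let $T=\min_{\overline\Omega_g}y_a$.

**Assumption 5.1** The following conditions hold with a number $M\ge1$.

- $(\mathcal H_1)$ $y_0\le MT$, $\|u_b\|\le MT$ and $\|z\|_g^2\le M\beta T^2$.
- $(\mathcal H_2)$ There is $u^0\in\mathcal U$ with $u^0\ge u_a+T/M$ whose state $y^0$ satisfies
$$y_a+T/M\le y^0\le y_b-T/M\ \text{ in }\overline\Omega_g,\qquad y^0\le y_{\max}-T/M\ \text{ in }\overline\Omega_s .$$
- $(\mathcal H_3)$ This control satisfies $f(u^0)\le M\beta T^2$.

Divide $u,y,y_0,z$, the bounds, the multipliers and the adjoint state by $T$. The result is a problem of the same form, with radiation constant $\sigma T^3$, the same $\beta$, and objective $f/T^2$. **In the lemmas of this section and in all remaining proofs we therefore take $T=1$.** All feasible states are then hot. We write

$$O_t=\{x\in\overline\Omega:\operatorname{dist}(x,\Gamma_0)<t\}.$$

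**Lemma 5.1** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $\sigma$ be sufficiently large. Then every feasible $\bar u$ satisfies the linearized Slater condition. Moreover, there is $\varrho>0$, depending only on $\Omega,\Omega_g,\kappa,M$, such that $O_{4\varrho}\cap\overline\Omega_g=\emptyset$ and $\bar y<y_{\max}$ in $O_{4\varrho}$.*

*Proof.* Let $v=u^0-\bar u$. By (2.5) and Theorem 4.1(i), both $y^0-\bar y$ and $y_v$ equal $S_\infty v+o(1)$ uniformly. Thus $\bar y+y_v=y^0+o(1)$, which gives the first claim. The second follows from $|S_\infty v|\le c\operatorname{dist}(\cdot,\Gamma_0)^\alpha$ and $y^0\le y_{\max}-1/M$. □

The next lemma treats the objective and the Hessian together. We consider two cases:

- (a) $v=u-\bar u$ with $u$ feasible, $y=S(u)$ and $\delta=y-\bar y$;
- (b) $v\in L^2(\Omega_s)$ arbitrary, $y=\bar y$ and $\delta=y_v$.

In both cases $\delta=A_m^{-1}v$ with $m$ from (2.5), and we define $R$ and $\zeta$ by (3.3). In case (b), formula (3.2) reads

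$$\tfrac12\mathcal L''v^2=\tfrac12\|\nabla\delta\|_g^2+\tfrac\beta2\|v\|^2-\ell(\zeta). \tag{5.1}$$

**Lemma 5.2** *In the situation of Lemma 5.1, let $\bar u$ be a KKT point and put $r=\|\nabla\bar y-z\|_g$. In both cases,*

$$\ell(\zeta)\le c\,r|\delta|_g\big(\|\nabla\delta\|_g+|\delta|_g\|\nabla\bar y\|_g\big)+o(1)\big(r\|\nabla\bar y\|_g+\|\mu\|+\|p^+\|_{L^1(\Omega_s)}\big)\|v\|^2. \tag{5.2}$$

*Proof.* Write $\zeta=\zeta_r+\zeta_0$ with $\zeta_r=\sigma A^{-1}GR$ and $\zeta_0=\sigma A^{-1}(\varepsilon R\mathbf 1_{\Gamma_0})$.

*The cavity wall.* In case (a), $\nabla y=\nabla\bar y+\nabla\delta$ and $|\delta|\le c$. In case (b), $\nabla y=\nabla\bar y$. In either case,

$$\|\nabla R\|_g\le c|\delta|_g\big(\|\nabla\delta\|_g+|\delta|_g\|\nabla\bar y\|_g\big).$$

Lemma 4.3 and Theorem 4.1(i) give

$$[R]\le c|\delta|_g[\delta]+c|\delta|_g^2([y]+[\bar y])\le o(1)\|v\|^2 .$$

Now apply Theorem 4.1(ii) with $F=R$ and the coefficient $4\bar y^3$. We obtain

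$$|\ell(\zeta_r)|\le c\,r\big(\|\nabla R\|_g+\|\nabla\bar y\|_g[R]\big)+c\|\mu\|[R],$$

which is bounded by the right side of (5.2).

*The outer boundary.* Here $\bar y$ has no uniform positive lower bound. We use $\bar y$ itself as a barrier for the adjoint state.

By Lemma 5.1, $\mu$ vanishes in $O_{4\varrho}$. Mollification yields $\mu_k\in L^2(\Omega)$ that vanish in $O_{3\varrho}$ and converge weakly-$*$ to $\mu$ as measures. Let $\ell_k$ be $\ell$ with $\mu_k$ in place of $\mu$, and let $p_k\in H^1(\Omega)$ solve $A^*p_k=\ell_k$. Since $A^{-1}:L^2(\Omega)\to C(\overline\Omega)$ is compact, $p_k\to p$ in $L^2(\Omega)$.

For $\varphi\ge0$ supported in $O_{3\varrho}$,

$$a(p_k,\varphi)+4\sigma\int_{\Gamma_0}\varepsilon\bar y^3p_k\varphi=0,\qquad a(\bar y,\varphi)+4\sigma\int_{\Gamma_0}\varepsilon\bar y^4\varphi\ge0. \tag{5.3}$$

Indeed, the second expression equals $(\bar u,\varphi)+\sigma\int_{\Gamma_0}\varepsilon(3\bar y^4+y_0^4)\varphi$.

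On $O_{2\varrho}\setminus O_\varrho$ we have $p_k\le c\|p_k^+\|_{L^1(\Omega_s)}$ by (E3), and $\bar y\ge e\ge1/c$. So $p_k\le\lambda_k\bar y$ there, with $\lambda_k=c\|p_k^+\|_{L^1(\Omega_s)}$. Consequently, $\varphi=(p_k-\lambda_k\bar y)^+\mathbf 1_{O_{2\varrho}}$ is admissible in (5.3). Subtracting $\lambda_k$ times the inequality from the equation gives $a(\varphi,\varphi)\le0$. Thus $\varphi=0$, and $p_k\le\lambda_k\bar y$ on $\Gamma_0$.

Since $R\ge0$ and $\bar yR\le3m\delta^2$, Theorem 4.1(i) yields

$$\ell_k(\zeta_0)=\sigma\int_{\Gamma_0}\varepsilon Rp_k\le3\lambda_k\,\sigma\int_{\Gamma_0}\varepsilon m\delta^2\le o(1)\|p_k^+\|_{L^1(\Omega_s)}\|v\|^2 .$$

Letting $k\to\infty$ completes the proof. □

The same estimate bounds the multipliers, so no hypothesis on their size is needed.

**Lemma 5.3** *Let Assumption 5.1 hold and $\sigma$ be sufficiently large. At every KKT point with $f(\bar u)\le M\beta$, and for every choice of multipliers,*

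$$r+\|\nabla\bar y\|_g\le c\sqrt\beta,\qquad\|\mu\|+\|p^+\|_{L^1(\Omega_s)}\le c\beta .$$

*Proof.* The first bound follows from $r^2\le2M\beta$ and $\|z\|_g^2\le M\beta$. For the second, use (3.4) with $u=u^0$.

By (3.1), $(p+\beta\bar u)(u^0-\bar u)\ge0$ almost everywhere. Where $p>0$ we have $\bar u=u_a$, so this product is at least $p/M$. Furthermore, $s(u^0)\ge\|\mu\|/M$. We also have $|\delta|_g+\|v\|\le c$, and $\|\nabla\delta\|_g\le c\sqrt\beta$ by $(\mathcal H_3)$. With $X=\|\mu\|+\|p^+\|_{L^1(\Omega_s)}$, Lemma 5.2 gives

$$X/M\le f(u^0)+\ell(\zeta)\le c\beta+o(1)X .$$

For large $\sigma$, the last term is absorbed on the left. □

## 6 Global sufficient optimality conditions for (P)

We state the results in the original variables. Recall that $d(w)=\min_{\overline\Omega_g}|w|$, so $d(w)=0$ as soon as $w$ vanishes at one point of the cavity.

**Theorem 6.1 (Global growth up to one scalar)** *Let $M\ge1$ and $\gamma\in(0,1)$. There are constants $C=C(\Omega,\Omega_g,\kappa,\varepsilon,M)$ and $\Lambda=\Lambda(\Omega,\Omega_g,\kappa,\varepsilon,M,\gamma)$ with the following property. Suppose that Assumption 5.1 holds and that $\sigma T^3\ge\Lambda$.*

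*Then every local solution of (P) is a KKT point. Every KKT point $\bar u$ with $f(\bar u)\le M\beta T^2$ satisfies, for every choice of multipliers,*

$$f(u)\ge f(\bar u)+(1-\gamma)\frac\beta2\|u-\bar u\|^2+s(u)-\Theta\,d(S(u)-\bar y)^2\quad\text{for all feasible }u, \tag{6.1}$$

$$\mathcal L''h^2\ge(1-\gamma)\beta\|h\|^2-2\Theta\,d(y_h)^2\quad\text{for all }h\in L^2(\Omega_s). \tag{6.2}$$

*Here $\Theta=CT^{-2}r\,(r+\|\nabla\bar y\|_g)$ with $r=\|\nabla\bar y-z\|_g$, and $\Theta\le c\beta$.*

*Proof.* The first claim follows from Lemma 5.1 and the multiplier rule. In cases (a) and (b), Lemmas 5.2 and 5.3 give

$$\ell(\zeta)\le c\,r|\delta|_g\big(\|\nabla\delta\|_g+|\delta|_g\|\nabla\bar y\|_g\big)+o(1)\beta\|v\|^2. \tag{6.3}$$

By Young's inequality, the first term on the right is at most

$$\tfrac12\|\nabla\delta\|_g^2+c\,r(r+\|\nabla\bar y\|_g)|\delta|_g^2 .$$

Theorem 4.1(i) gives $|\delta|_g\le d(\delta)+o(1)\|v\|$. Lemma 5.3 gives $r(r+\|\nabla\bar y\|_g)\le c\beta$. Therefore

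$$\ell(\zeta)\le\tfrac12\|\nabla\delta\|_g^2+\Theta\,d(\delta)^2+o(1)\beta\|v\|^2 .$$

Choose $\Lambda$ so large that this $o(1)$ is at most $\gamma/2$. Then (3.4) and (3.1) yield (6.1), while (5.1) yields (6.2). □

**Theorem 6.2 (Global sufficiency of the first-order conditions)** *Let $M\ge1$ and $\gamma\in(0,1)$. There is $\Lambda=\Lambda(\Omega,\Omega_g,\kappa,\varepsilon,M,\gamma)$ with the following property. Suppose that $(\mathcal H_1)$ and $(\mathcal H_2)$ hold, that $\beta\ge1/M$, and that $\sigma T^3\ge\Lambda$.*

*Then (P) has exactly one KKT point $\bar u$. It is the only local solution, and*

$$f(u)\ge f(\bar u)+(1-\gamma)\frac\beta2\|u-\bar u\|^2\qquad\text{for all feasible }u. \tag{6.4}$$

*For every choice of multipliers, $\mathcal L''h^2\ge(1-\gamma)\beta\|h\|^2$ on all of $L^2(\Omega_s)$. In particular, (SSC) holds.*

*Proof.* By Lemma 4.3, all feasible states satisfy $\|\nabla y\|_g\le1$ for large $\sigma$. Since $1\le M\beta$, every feasible control has cost at most $3M^2\beta$. Thus Assumption 5.1 and the cost bound of Theorem 6.1 hold with $3M^2$ in place of $M$. In particular, (6.3) holds at every KKT point.

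Now $r\le c\sqrt\beta\le c\beta$. Moreover, Section 4 gives

$$|\delta|_g\le c\|v\|,\qquad\|\nabla\delta\|_g\le o(1)\|v\|,\qquad\|\nabla\bar y\|_g=o(1).$$

So (6.3) becomes $\ell(\zeta)\le o(1)\beta\|v\|^2$. Both inequalities follow from (3.4) and (5.1).

A global solution exists, and every local solution is a KKT point. By (6.4), each KKT point is the unique global solution. □

**Remark 6.1** Condition $(\mathcal H_2)$ can be checked on a linear problem. Keep $\sigma,y_0,z,\beta$ fixed, and let the five bounds in (1.1) be $T$ times fixed functions $\hat u_a,\hat u_b,\hat y_a,\hat y_b,\hat y_{\max}$, with $\min\hat y_a=1$. Suppose that $\hat u_a+c_0\le\hat u\le\hat u_b$ for some $c_0>0$, and that $S_\infty\hat u$ satisfies the scaled state constraints strictly. Then Theorem 6.2 applies for all large $T$.

To see this, let $y=S(T\hat u)/T$. The scaled problem has radiation constant $\sigma T^3$ and boundary source $\varepsilon\sigma y_0^4/T$. Testing with $y$ bounds $y$ in $H^1(\Omega)$ and shows that $y\to0$ in $L^5(\Gamma_0)$. By Lemma 4.3, each weak limit lies in $V_\infty$, and testing with $V_\infty$ identifies it as $S_\infty\hat u$.

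The convergence is uniform on $\Gamma_r$ by Lemma 4.3. It is uniform on $\Gamma_0$ by Lemma 4.1, applied to $(y-\|y_0\|_\infty/T)^+$. By the maximum principle it is uniform on $\overline\Omega$. Hence $(\mathcal H_1)$ and $(\mathcal H_2)$ hold with a fixed $M$.

For small $\beta$, Theorem 6.1 still confines the nonconvexity to one variable. Fix $x_*\in\overline\Omega_g$, for instance the position of the seed, and define

$$V(\tau)=\inf\{f(u):\ u\text{ feasible},\ S(u)(x_*)=\tau\},\qquad\inf\emptyset=+\infty .$$

**Corollary 6.1** *Under the hypotheses of Theorem 6.1, let $\bar u$ be a KKT point with $f(\bar u)\le M\beta T^2$.*

*(i) The Hessian is coercive on $\{h:y_h(x_*)=0\}$, so its negative index is at most one.*

*(ii) If $\mu_a+\mu_b\ne0$, then (SSC) holds. The inequality in (6.4) holds for every feasible $u$ with $\Theta\,d(S(u)-\bar y)\le(\mu_a+\mu_b)(\overline\Omega_g)$.*

*(iii) The control $\bar u$ is the unique minimizer among all feasible controls whose state agrees with $\bar y$ at some point of $\overline\Omega_g$. If $\bar y$ touches both $y_a$ and $y_b$, then $\bar u$ is the unique global solution.*

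*(iv) The states of two distinct KKT points obeying the cost bound are strictly ordered on $\overline\Omega_g$.*

*(v) The control $\bar u$ is a local solution if and only if $\bar\tau=\bar y(x_*)$ is a local minimizer of $V$. Local quadratic growth holds at $\bar u$ if and only if it holds for $V$ at $\bar\tau$.*

*Proof.* Statement (i) follows from (6.2).

(ii) For $h\in\mathcal C_{\bar u}$, the function $y_h$ vanishes on the support of $\mu_a+\mu_b$. So $d(y_h)=0$, and (6.2) gives (SSC). The second claim follows from (6.1) and

$$s(u)\ge(\mu_a+\mu_b)(\overline\Omega_g)\,d(S(u)-\bar y).$$

(iii) The first claim is (6.1). If both bounds are touched, then for every feasible $u$ the difference $S(u)-\bar y$ is nonnegative at one point of $\overline\Omega_g$ and nonpositive at another. It therefore has a zero.

(iv) If the two states agreed at a point of the connected set $\overline\Omega_g$, then (iii) would force the controls to coincide.

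(v) By (iii), $V(\bar\tau)=f(\bar u)$. For feasible $u$ and $\tau=S(u)(x_*)$, we have

$$d(S(u)-\bar y)\le|\tau-\bar\tau|\le c\|u-\bar u\| .$$

Suppose that $V(\tau)\ge V(\bar\tau)+c_1(\tau-\bar\tau)^2$ near $\bar\tau$, with $c_1\ge0$. Then $f(u)\ge f(\bar u)+c_1(\tau-\bar\tau)^2$ near $\bar u$. If $c_1>0$, a convex combination with (6.1) eliminates the defect and gives quadratic growth.

Conversely, suppose that $f(u)\ge f(\bar u)+c_2\|u-\bar u\|^2$ for feasible $u$ with $\|u-\bar u\|\le\varrho$, where $c_2\ge0$. If $\|u-\bar u\|>\varrho$ and $\tau$ is close enough to $\bar\tau$, then (6.1) gives

$$f(u)\ge f(\bar u)+(1-\gamma)\frac\beta4\|u-\bar u\|^2 .$$

Taking the infimum over all feasible $u$ with the given $\tau$ proves the claim. □

## 7 Sharpness in a spherical crucible

Let $N=3$, $\Omega=B_2(0)$, $\Omega_g=B_1(0)$, $\kappa=\varepsilon=1$, $z=0$ and $T=1$. Then $\omega=1/(4\pi)$, so $Gw$ is $w$ minus its mean value over $\Gamma_r$.

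**Theorem 7.1** *(i) For every $M\ge1$ and $\gamma\in(0,1)$ there is $\beta_1>0$ such that, in this setting, Theorem 6.2 holds with $\beta\ge1/M$ replaced by $\beta\ge\beta_1\sigma^{-2}$.*

*(ii) There are $M$, $\beta_0>0$, an ambient temperature and bounds (1.1), all independent of $\sigma$, with the following property. For $\beta=\beta_0\sigma^{-2}$ and all large $\sigma$, Assumption 5.1 holds, and (P) has a local solution of cost at most $M\beta$ that is not global. Hence the last term in (6.1) cannot be omitted.*

*Proof. Step 1: bounds for the gradient.* Let $Z$ run through an orthonormal basis of real spherical harmonics of degrees $l\ge1$, extended homogeneously of degree zero. Write $w_Z=\int_{\Gamma_r}wZ\,ds$. Put $\varphi_Z=|x|^lZ$ in $\Omega_g$ and $\varphi_Z=\chi_l(|x|)Z$ in $\Omega_s$, where

$$\chi_l(t)=\frac{t^{-l-1}-2^{-2l-1}t^l}{1-2^{-2l-1}} .$$

This function is harmonic in both subdomains and vanishes on $\Gamma_0$. Testing (2.3) with it gives

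$$(l-\chi_l'(1))\,y_Z+\sigma(y^4)_Z=b_Z:=(u,\varphi_Z)-\chi_l'(2)\int_{\Gamma_0}(y-1)Z\,ds. \tag{7.1}$$

Here $\chi_l'(1)<0$ and $|\chi_l'(2)|\le cl2^{-l}$. The $\varphi_Z$ are orthogonal in $L^2(\Omega_s)$, with squared norms at most $c/l$. Bessel's inequality therefore yields

$$\sum_Z l\,b_Z^2\le c\big(\|u\|^2+\|y-1\|_{L^2(\Gamma_0)}^2\big).$$

Since $y$ is harmonic in $\Omega_g$,

$$\sum_Z l\,y_Z^2=\|\nabla y\|_g^2,\qquad\sum_Z l\,y_Z(y^4)_Z=4\int_{\Omega_g}y^3|\nabla y|^2\,dx .$$

Multiply (7.1) by $ly_Z$, drop the nonnegative first term, and sum. This gives

$$\sigma\,d(y)^3\|\nabla y\|_g\le c\big(\|u\|+\|y-1\|_{L^2(\Gamma_0)}\big). \tag{7.2}$$

Let $\varphi_1$ be the test function for which $Z$ is a positive multiple of $x_1/|x|$. For hot states and $\sigma\ge1$, equation (7.1) also gives

$$(u,\varphi_1)\le c\big(\sigma|y|_g^3\|\nabla y\|_g+\|y-1\|_{L^2(\Gamma_0)}\big). \tag{7.3}$$

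The constants in (7.2) and (7.3) are absolute.

*Step 2: proof of (i).* By (7.2), all feasible states satisfy $\|\nabla y\|_g\le c/\sigma$. If $\beta_1\ge1$, all feasible controls therefore have cost at most $M'\beta$, with $M'\ge M$ independent of $\beta_1$. Apply Theorem 6.1 with $M'$ and $\gamma/2$. Then

$$\Theta\le c\sigma^{-2}\le c\beta/\beta_1,\qquad d(\delta)\le c\|v\| .$$

For large $\beta_1$, the defects in (6.1) and (6.2) are absorbed. Existence and uniqueness follow as in Theorem 6.2.

*Step 3: proof of (ii).* Take a ball $W$ whose closure lies in $\Omega_s\cap\{x_1>0\}$. Set

$$y_0=y_a=1,\qquad u_a=0,\qquad u_b=1+L\mathbf 1_W,$$

with $L\ge1$ to be fixed. By (2.4), we can choose $y_b=y_{\max}$ as a constant, independent of $\sigma\ge1$, that exceeds all states by at least $1$. Every $u\in\mathcal U$ is then feasible.

We have $S(0)=1$ and $f(0)=0$. For fixed $L$, Theorem 4.1(i) gives $S(u)=1+S_\infty u+o(1)$ in $Y$, uniformly on $\mathcal U$. In particular, the temperature at the center is

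$$\tau(u):=S(u)(0)=1+\frac{(u,e)}{a(e,e)}+o(1).$$

In the rest of the proof, $c$ is independent of $L$, and $\sigma$ is large depending on $L$. For $u\in\mathcal U$,

$$(u,e)\le c+\int_Wu\,dx,\qquad(u,\varphi_1)\ge\frac1c\int_Wu\,dx-c .$$

Hence there is $\tau_1>1$, independent of $L$, such that $\tau(u)=\tau_1$ implies $(u,\varphi_1)\ge1$. By (7.3), there is $c_1>0$, also independent of $L$, such that

$$\tau(u)=\tau_1\quad\Longrightarrow\quad\sigma\|\nabla S(u)\|_g\ge c_1\quad\Longrightarrow\quad f(u)\ge\frac{c_1^2}{2\sigma^2}. \tag{7.4}$$

On the other hand, $d(S(u_b))\ge L/c$ and $\|u_b\|\le cL$. So (7.2) gives $\sigma\|\nabla S(u_b)\|_g\le cL^{-2}$. Fix $L$ so large that this is at most $c_1/2$ and that $\tau(u_b)>\tau_1$. With $\beta_0=c_1^2/(4\|u_b\|^2)$, we obtain

$$f(u_b)\le\frac{c_1^2}{4\sigma^2}=\beta\|u_b\|^2 .$$

By Theorem 2.1, $f$ has a minimizer $\bar u$ on $\{u\in\mathcal U:\tau(u)\ge\tau_1\}$. By (7.4), $\tau(\bar u)>\tau_1$, so $\bar u$ is a local solution of (P). It is not global, because

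$$f(0)=0<f(\bar u)\le\beta\|u_b\|^2 .$$

It remains to verify Assumption 5.1. Take $u^0\equiv1$. By uniqueness its state is radial, and hence constant in $\Omega_g$. Thus $f(u^0)=\beta|\Omega_s|/2$. Its margin above $y_a$ tends to $(u^0,e)/a(e,e)>0$. Assumption 5.1 therefore holds with some $M\ge\|u_b\|^2$ independent of $\sigma$. By Theorem 6.1, $\bar u$ is a KKT point, and (6.1) without its last term fails at $u=0$. □
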